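\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Prop}[Th]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[Th]{Remark}
\numberwithin{equation}{section}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{\textsc{Drift Control with Discretionary Stopping:\\
A Short Proof of the Bene\v{s}--Gaitsgori--Karatzas Theorem}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Bene\v{s}, Gaitsgori and Karatzas on
drift control with discretionary stopping. The state follows
$dX=u\,\mu(X)\,dt+\sigma(X)\,dW$, with even coefficients that satisfy
$\mu'\sigma^2=A\mu^2$ and certain positivity and growth conditions. The terminal
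cost and the superlinear cost of control are smooth, even and strictly convex,
and time is charged at a positive rate. The theorem computes the value, and says
that one should either stop at once or apply a constant control until the state
enters an interval around the origin. We deduce this, under the same
assumptions, from two pointwise inequalities and one identity of Wald type. No
variational inequality, generalized It\^o rule, scale function or speed measure
is used. We also construct the optimal process. Its control can be kept constant
even after stopping if $\mu'\sigma^2=A\mu^2$ holds at the origin with a two-sided
derivative; with a one-sided derivative this can fail.
\end{abstract}

\section{Introduction}

This paper gives a short proof of the main result of Bene\v{s}, Gaitsgori \&
Karatzas \cite[Theorem 3.1]{BGK}, which solves a problem of drift control for a
one-dimensional diffusion when the controller also decides when to quit.
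Problems with both features go back to the leavable gambling houses of Dubins \&
Savage \cite{DS}. Examples with closed-form solutions were found by Davis \&
Zervos \cite{DZ}, Karatzas \& Sudderth \cite{KS}, and Karatzas \& Ocone
\cite{KO}. The present problem was studied for Brownian motion by Bene\v{s}
\cite{Benes}, by means of a variational inequality.

The proof in \cite{BGK}, the only one known to us for the general case, takes
the same approach. A candidate is pasted together from two pieces by smooth fit,
and three variational relations are checked region by region. The candidate need
not be $C^2$, so the verification uses a generalized It\^o rule. To apply the
verification to the proposed stopping time, one needs this time to have finite
mean. The mean is computed in \cite[Appendix B]{BGK}, in two separate cases,
from the scale function, the speed measure and a formula for one-sided hitting
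times.

Our argument comes from another tradition in optimal stopping, in which a
martingale identity reduces the problem to the optimization of a function of one
variable. See Woodroofe et al.\ \cite{WLK}, Beibel \& Lerche \cite{BL},
Graversen \& Peskir \cite{GP}, who use Wald's identity in this way, and Irle \&
Paulsen \cite{IP}, who treat linear costs of observation. The use of a different
smooth bounding function for each starting point appears in Christensen \& Irle
\cite{CI}, and is close to the geometric method of Dayanik \& Karatzas \cite{DK}.
On the side of control, Ekstr\"om \& Karatzas \cite{EK} single out a constant
control by minimizing the cost per unit of progress; see also Heath et al.\
\cite{HOPS} on minimizing the expected time to reach a goal. The function
$\int dy/\mu(y)$ and the bound on $\sigma/\mu$ used below are taken from
\cite{BGK}. Our contribution is to combine these ideas so that control and
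stopping are handled in one step, for all starting points.

\medskip\noindent
\underline{\textbf{Preview:}}
The state follows $dX=u\,\mu(X)\,dt+\sigma(X)\,dW$, and the aim is to minimize
\[
\ex\left[k(X(\tau))+\int_0^\tau\big(c+\psi(u(t))\big)\,dt\right]
\]
under the assumptions of Section \ref{sec:model}, which include
$\mu'\sigma^2=A\mu^2$. Measure distance on the positive half-line by $dy/\mu(y)$.
The state then approaches the origin at mean speed $A/2-u$, wherever it is, and
the controller pays $c+\psi(u)$ per unit of time. The best control is the
constant that minimizes the price $(c+\psi(u))/(A/2-u)$ of a unit of distance,
over $u<A/2$. A unit of distance saves $\mu k'$ in terminal cost, so one should
stop as soon as $\mu k'$ is no larger than the lowest price.

To turn this into a proof, we bound $k$ from below by a single tangent curve,
affine in the new distance and chosen according to the starting point. We then
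apply the classical It\^o formula to that curve. Near the origin, where the curve
may be singular, it lies below $\min k$, so that region can be cut off with no
limiting argument. The resulting identity gives the lower bound, its attainment,
and the mean of the optimal stopping time.

Section \ref{sec:model} describes the model and Section \ref{sec:main} contains
the proof. Section \ref{sec:open} raises a question about the growth assumption.
The Appendix deals with the control after the stopping time, which does not
affect the cost. Apart from basic It\^o calculus, the proof quotes only
Skorokhod's existence theorem; no result of \cite{BGK} is used. We do not
discuss the constrained problem of \cite[Section 4]{BGK}.

\section{Model}\label{sec:model}

We keep the setting and the numbering of assumptions of \cite{BGK}. For
$x\in\R$, an element of $\mathcal A(x)$ consists of a filtered probability space
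$(\Omega,\mathcal F,\pr)$, $\mathbb F$, an $\mathbb F$--Brownian motion
$W(\cdot)$, a progressively measurable control $u(\cdot)$, and an adapted process
$X(\cdot)$ with
\begin{equation}\label{sde}
X(t)=x+\int_0^t u(r)\,\mu(X(r))\,dr+\int_0^t\sigma(X(r))\,dW(r),
\qquad 0\le t<\infty .
\end{equation}
We write simply $X(\cdot)\in\mathcal A(x)$, and assume the following:
\begin{enumerate}[label=\textbf{(A\arabic*)}]
\item\label{A1} $\mu:\R\to\R$ is even; on $(0,\infty)$ it is positive and
differentiable.
\item\label{A2} $\sigma:\R\to\R$ is even and continuous, and
$\inf_{y>\varepsilon}|\sigma(y)|>0$ for each $\varepsilon>0$.
\item\label{A3} $\int_0^t\big[|u(r)\mu(X(r))|+\sigma^2(X(r))\big]\,dr<\infty$
a.s., for each $t\ge0$.
\item\label{A4} There is a constant $A\ge0$ with $\mu'\sigma^2=A\mu^2$ on
$(0,\infty)$.
\item\label{A5} When $A=0$, $\sigma$ is bounded. When $A>0$,
$\inf_{y>\varepsilon}\mu'(y)>0$ for each $\varepsilon>0$.
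\end{enumerate}
The costs are given by a constant $c>0$ and functions $k,\psi:\R\to[0,\infty)$
such that:
\begin{enumerate}[label=\textbf{(A\arabic*)},start=6]
\item\label{A6} $k$ and $\psi$ are even, strictly convex and $C^2$, and
$\psi(0)=0$.
\item\label{A7} $\psi'(v)\to\infty$ as $v\to\infty$.
\end{enumerate}
Let $\mathcal T^X$ be the set of stopping times of the filtration generated by
$X(\cdot)$. The expected cost and the value function are
\begin{equation}\label{value}
J(x,X(\cdot),\tau)\coloneqq
\ex\left[k(X(\tau))+\int_0^\tau\big(c+\psi(u(t))\big)\,dt\right],
\qquad
V(x)\coloneqq\inf_{\substack{X(\cdot)\in\mathcal A(x)\\ \tau\in\mathcal T^X}}
J(x,X(\cdot),\tau),
\end{equation}
where $J=\infty$ whenever $\ex[\tau]=\infty$.

We record two consequences of the assumptions. First, $\mu'=A\mu^2/\sigma^2$ is
continuous and non-negative on $(0,\infty)$, so $\mu$ is $C^1$ and non-decreasing
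there. Secondly,
\begin{equation}\label{bounded}
\sigma/\mu\ \text{ is bounded on }[b,\infty),\text{ for every }b>0 .
\end{equation}
This follows from \ref{A5}, because $\mu$ is constant on $(0,\infty)$ if $A=0$,
and $\sigma^2/\mu^2=A/\mu'$ if $A>0$.

\begin{remark}\label{rem:sym}
The map $(X,W,u)\mapsto(-X,-W,-u)$ takes $\mathcal A(x)$ onto $\mathcal A(-x)$
and preserves costs. Hence $V$ is even and, as in \cite{BGK}, it suffices to
treat $x\ge0$. Note that the control changes sign under this reflection.
\end{remark}

\begin{remark}\label{rem:origin}
In \cite{BGK} the relation in \ref{A4} is imposed at the origin as well. If
$\mu'(0)$ is an ordinary two-sided derivative, it vanishes by symmetry, and then
\begin{equation}\label{origin}
\mu\text{ is continuous at the origin and }A\,\mu(0)=0 .
\end{equation}
This condition also holds for geometric Brownian motion, where
$\mu(y)=\sigma(y)=|y|$. We need it only to keep the control constant after the
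process has been stopped.
\end{remark}

\section{Main results}\label{sec:main}

We first write down the formula for the value. We then derive two pointwise
inequalities and one identity, from which the theorem follows.

\subsection{Candidate value function}

By \ref{A6} and \ref{A7}, $\psi'$ is an increasing bijection of $\R$. Thus
$\eta(z)\coloneqq\min_{v\in\R}[vz+\psi(v)]$ is attained at $v=(\psi')^{-1}(-z)$.
For $z\in\R$ and $y>0$, put
\begin{equation}\label{defG}
G(z)\coloneqq\eta(z)-\tfrac12Az+c
=\min_{v\in\R}\Big[c+\psi(v)-z\big(\tfrac A2-v\big)\Big],
\qquad m(y)\coloneqq\mu(y)\,k'(y).
\end{equation}
The stopping level of \cite{BGK} is determined by $G(m(s))=0$, that is, by
\begin{equation}\label{level}
\eta\big(\mu(s)k'(s)\big)-\tfrac12A\,\mu(s)k'(s)+c=0 .
\end{equation}
The function $G$ is finite and concave, with $G(0)=c>0$. It is therefore
continuous and has at most one positive zero. The function $m$ is continuous and
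strictly increasing with $m(0+)=0$, since $k'$ has these properties and $\mu$ is
continuous, positive and non-decreasing. Hence \eqref{level} has at most one
solution $s\in(0,\infty)$. We set $s\coloneqq\infty$ if there is none. In both
cases, the intermediate value theorem gives
\begin{equation}\label{Gpos}
G(m(a))\ge0\qquad\text{for every real }a\in(0,s].
\end{equation}
The candidate value function is
\begin{equation}\label{candidate}
U(x)\coloneqq
\begin{cases}
k(x), & |x|\le s,\\[2pt]
\displaystyle k(s)+\mu(s)k'(s)\int_s^{|x|}\frac{dy}{\mu(y)}, & |x|>s,
\end{cases}
\end{equation}
and, when $s<\infty$, the candidate control is the negative constant
\begin{equation}\label{Q}
Q\coloneqq(\psi')^{-1}\big(-\mu(s)k'(s)\big).
\end{equation}

\subsection{Two inequalities and an identity}\label{sec:tools}

Fix a starting point $x>0$, and define
\[
a\coloneqq x\wedge s,\qquad \gamma\coloneqq m(a)>0,\qquad
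\ell(y)\coloneqq k(a)+\gamma\int_a^y\frac{dz}{\mu(z)},\quad y>0 .
\]
The function $\ell$ is increasing and $C^2$ on $(0,\infty)$, and $\ell(x)=U(x)$.

The first inequality bounds the running cost. By \eqref{defG} and \eqref{Gpos},
\begin{equation}\label{running}
c+\psi(v)\ge\gamma\big(\tfrac A2-v\big)\quad\text{for all }v\in\R,
\qquad\text{with equality if }a=s\text{ and }v=Q .
\end{equation}

The second bounds the terminal cost. Since $(k-\ell)'=(m-m(a))/\mu$, the function
$k-\ell$ decreases strictly on $(0,a]$, vanishes at $a$, and increases
afterwards. In particular $\ell(0+)<k(0)$, so we can fix $b\in(0,a)$ such that
\begin{equation}\label{terminal}
\ell\le k\ \text{ on }(0,\infty),\qquad \ell(b)\le k(0)=\min_{\R}k .
\end{equation}

The identity holds for this $b$, and indeed for any $b\in(0,x]$.

\begin{Prop}\label{prop:wald}
Let $X(\cdot)\in\mathcal A(x)$ and
$\tau_b\coloneqq\inf\{t\ge0:X(t)\le b\}$. For every $\mathbb F$--stopping time
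$\rho\le\tau_b$ with $\ex[\rho]<\infty$, we have
\begin{equation}\label{wald}
\ex\left[\ell(X(\rho))+\gamma\int_0^\rho\big(\tfrac A2-u(t)\big)\,dt\right]
=\ell(x).
\end{equation}
\end{Prop}

\begin{proof}
We have $\mu\ell'=\gamma$ and, by \ref{A4}, $\sigma^2\ell''=-\gamma A$. Up to
time $\rho$ the state stays in $[b,\infty)$. By It\^o's formula, the random
variable in brackets therefore equals
\[
\ell(x)+\gamma\int_0^\rho\frac{\sigma(X(t))}{\mu(X(t))}\,dW(t).
\]
The integrand is bounded by \eqref{bounded} and $\ex[\rho]<\infty$, so the
stochastic integral is square-integrable with mean zero.
\end{proof}

\subsection{Main Theorem}

\begin{Th}[Bene\v{s}, Gaitsgori \& Karatzas]\label{main}
Under \ref{A1}--\ref{A7}, the value function $V$ of \eqref{value} equals the
function $U$ of \eqref{candidate}, and the infimum in \eqref{value} is attained.
An optimal pair is as follows for $x\ge0$; for $x<0$, replace $Q$ by $-Q$.

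\smallskip
\underline{Case 1.} If \eqref{level} has no positive solution, it is optimal to
stop at once: $\tau^*\equiv0$.

\smallskip
\underline{Case 2.} Otherwise \eqref{level} has exactly one positive solution
$s$. The pair $(X^*(\cdot),\tau^*)$ is then optimal whenever
$X^*(\cdot)\in\mathcal A(x)$ and
\begin{equation}\label{optimal}
\tau^*=\inf\{t\ge0:|X^*(t)|\le s\},\qquad u^*(t)=Q\quad\text{for }0\le t<\tau^*,
\end{equation}
with $Q$ as in \eqref{Q}. A weak solution of \eqref{sde} with this property
exists. If \eqref{origin} holds, it can be chosen with $u^*(t)=Q$ for all
$0\le t<\infty$.
\end{Th}

\begin{proof}
Uniqueness of $s$ was shown above. By Remark \ref{rem:sym} we may take $x\ge0$.

\medskip\noindent
\textbf{I. Verification for the Value Function.}
Let $X(\cdot)\in\mathcal A(x)$ and $\tau\in\mathcal T^X$. We claim that
$J(x,X(\cdot),\tau)\ge U(x)$. This is clear if $\ex[\tau]=\infty$, and also if
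$x=0$, since $U(0)=\min k$. Otherwise, use the notation of \S\ref{sec:tools} and
put $\rho\coloneqq\tau\wedge\tau_b$. Then $k(X(\tau))\ge\ell(X(\rho))$: on
$\{\tau\le\tau_b\}$ by the first part of \eqref{terminal}, and on
$\{\tau>\tau_b\}$ by the second. Discard the non-negative running cost after time
$\rho$, and apply \eqref{running} and \eqref{wald}:
\[
J(x,X(\cdot),\tau)\ \ge\
\ex\left[\ell(X(\rho))+\gamma\int_0^\rho\big(\tfrac A2-u(t)\big)\,dt\right]
=\ell(x)=U(x).
\]

\medskip\noindent
\textbf{II. Verification of Optimality.}
If $x\le s$, as always in Case 1, then $\tau^*=0$ and the cost is $k(x)=U(x)$.
Let $x>s$, so that $b<a=s$, and let $X^*(\cdot)$ satisfy \eqref{optimal}. Take
$\rho=t\wedge\tau^*$ in \eqref{wald}. Since $\ell(X^*(\rho))\ge\ell(s)=k(s)$, the
equality case of \eqref{running} gives
\[
k(s)+\big(c+\psi(Q)\big)\,\ex[t\wedge\tau^*]\le U(x).
\]
Letting $t\to\infty$ shows that $\ex[\tau^*]<\infty$. Hence $X^*(\tau^*)=s$
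a.s., and
\[
J(x,X^*(\cdot),\tau^*)=k(s)+\big(c+\psi(Q)\big)\,\ex[\tau^*]\le U(x).
\]

\medskip\noindent
\textbf{III. Existence.}
We check by the usual Lyapunov argument that the equation
\begin{equation}\label{feedback}
dX(t)=\beta(X(t))\,dt+\sigma(X(t))\,dW(t),\qquad X(0)=x,
\end{equation}
has a weak solution on $[0,\infty)$ whenever $\beta$ is continuous and
$\operatorname{sgn}(y)\beta(y)$ is bounded above. Skorokhod's theorem
\cite[Theorem IV.2.3]{IW} states that an equation with continuous coefficients has
a weak solution up to the explosion time $\lim_n e_n$, where
$e_n\coloneqq\inf\{t\ge0:|X(t)|\ge n\}$. Take a $C^2$ function $f\ge0$ with
$f(y)=|y|$ for $|y|\ge1$. Then $\beta f'+\frac12\sigma^2f''\le C$ for a constant
$C\ge0$, so for $n>|x|\vee1$ It\^o's formula gives
\[
n\,\pr(e_n\le t)\le\ex\big[f(X(t\wedge e_n))\big]\le f(x)+Ct .
\]
Thus there is no explosion.

The choice $\beta\equiv0$ shows that $\mathcal A(x)$ is not empty, which is all
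we need when $x\le s$. When $x>s$, take a continuous $\phi:\R\to[0,1]$ equal to
$0$ on $(-\infty,s/2]$ and to $1$ on $[s,\infty)$, and let $X^*(\cdot)$ solve
\eqref{feedback} with $\beta=Q\phi\mu$. With the control
$u^*(t)\coloneqq Q\phi(X^*(t))$, this process belongs to $\mathcal A(x)$ and
satisfies \eqref{optimal}. Hence $V=U$ and the infimum is attained. The last
sentence of the theorem, on the control after $\tau^*$, is checked in the
Appendix.
\end{proof}

\begin{remark}
The hitting-time formula of \cite[Proposition 3.2]{BGK} follows in the same way.
Let $0<b\le x$, and let the control be a constant $v<A/2$. Taking
$\rho=t\wedge\tau_b$ in \eqref{wald} shows, as in Part II, that
$\ex[\tau_b]<\infty$. We may then take $\rho=\tau_b$, which yields
\[
\ex[\tau_b]=\frac{2}{A-2v}\int_b^x\frac{dy}{\mu(y)} .
\]
\end{remark}

\begin{remark}
The proof never uses $k''$. Of the terminal cost it needs only that $k$ be even,
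non-negative and $C^1$, and that $\mu k'$ be strictly increasing on $(0,\infty)$.
For example, it applies to $\mu(y)=\sigma(y)=|y|$ with the non-convex cost
$k(y)=\log(1+y^2)$.
\end{remark}

\section{Open Questions}\label{sec:open}

The authors of \cite{BGK} suggest that \ref{A5} might be weakened. In our proof
it serves one purpose, which is to give mean zero to the stochastic integral in
Proposition \ref{prop:wald}. It cannot simply be dropped. Take $\mu\equiv1$ and
$\sigma(y)=1+y^2$, for which \ref{A4} holds with $A=0$. On $[0,\infty)$, the
function $g(y)\coloneqq\int_0^y\int_z^\infty2\sigma^{-2}(w)\,dw\,dz$ satisfies
$0\le g\le1$ and $\frac12\sigma^2g''=-1$, and $\sigma g'$ is bounded. By It\^o's
formula, the uncontrolled process reaches the origin in mean time at most $1$ from
any starting point. Thus $V\le k(0)+c$, whereas $U$ is unbounded.

This leaves two questions. Which condition on $\mu$ and $\sigma$, in place of
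\ref{A5}, is necessary and sufficient for $V=U$? And what is the value function
when that condition fails?

\appendix
\section{The control after stopping}

We are in Case 2, with $x\ge0$. Suppose first that \eqref{origin} holds; we
construct a solution of \eqref{sde} with $u\equiv Q$ for all time.

If $A=0$, then $\mu$ is constant on $\R$, and we take $\beta=Q\mu$ in
\eqref{feedback}. If $A>0$, then $\mu(0+)=\mu(0)=0$. This forces $\sigma(0)=0$,
for otherwise $(1/\mu)'=-A/\sigma^2$, and hence $1/\mu$, would be bounded on
$(0,1]$. Solve \eqref{feedback} with the continuous drift
$\beta=Q\mu\mathbf 1_{(0,\infty)}$, and freeze the solution when it first reaches
the origin. Both $\mu$ and $\sigma$ vanish there, so the frozen process solves
\eqref{sde} with $u\equiv Q$. This completes the proof of Theorem \ref{main}.

The theorem is stated in \cite{BGK} with a control that is constant for all time.
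By Remark \ref{rem:origin}, we have proved that form when \ref{A4} holds at the
origin with a two-sided derivative. If only a right derivative is meant, that form
can fail, and the control must be prescribed only up to $\tau^*$, as in
\eqref{optimal}.

To see this, let $\mu(y)=\sigma^2(y)=e^{|y|}$. Then \ref{A1}, \ref{A2}, \ref{A4}
and \ref{A5} hold with $A=1$, and \ref{A4} holds at the origin with the right
derivative. We are in Case 2, because $m$ is unbounded and $G(z)\le c-z/2$.
Suppose that $X(\cdot)$ solved \eqref{sde} on $[0,\infty)$ with $u\equiv Q$, and
put $\Gamma(t)\coloneqq\int_0^te^{|X(r)|}\,dr\ge t$. By the
Dambis--Dubins--Schwarz theorem, the stochastic integral in \eqref{sde} equals
$B(\Gamma(t))$ for a Brownian motion $B(\cdot)$. Hence
$X(t)=x+Q\,\Gamma(t)+B(\Gamma(t))$, and for every $t\ge0$,
\[
t=\int_0^te^{-|X(r)|}\,d\Gamma(r)\le\int_0^\infty e^{-|x+Q\theta+B(\theta)|}\,d\theta .
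\]
The last integral is a.s.\ finite, since $Q\ne0$ and $B(\theta)/\theta\to0$. This
is a contradiction.

\end{document}
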